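\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\SA}{\mathsf{SemAc}}
\newcommand{\full}{\mathbb{F}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}

\title{Semantic Acyclicity Under Full TGDs:\\ A Short Proof of Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
A conjunctive query (CQ) is semantically acyclic under a set of constraints if some acyclic CQ agrees with it on all models of the constraints. Barcel\'o, Gottlob and Pieris proved that this property is undecidable for full tuple-generating dependencies (tgds), although CQ containment is decidable for them. Their reduction from the Post correspondence problem is verified by a case analysis on the shape of the acyclic query.

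We give a smaller reduction that needs no such analysis. It uses one fixed Boolean CQ over three binary predicates, namely two triangles that share a vertex with a loop, and two kinds of Datalog rules. Its correctness comes down to the uniqueness of paths in a forest. The same proof covers finite databases and arbitrary instances.
\end{abstract}

\section{Introduction}

Acyclic Boolean conjunctive queries (CQs) can be evaluated in time linear in the size of the database~\cite{Yan81}, so it pays to replace a query by an acyclic one whenever possible. Integrity constraints create more opportunities for this, since the two queries only have to agree where the constraints hold. We consider the class $\full$ of finite sets of \emph{full tuple-generating dependencies} (tgds), that is, Datalog rules. Writing $\equiv_\Sigma$ for equivalence over the models of $\Sigma$, the problem is:

\begin{center}
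\fbox{\begin{tabular}{@{}lp{0.62\columnwidth}@{}}
{\small PROBLEM}: & $\SA(\full)$\\
{\small INPUT}: & A CQ $q$ and a set $\Sigma\in\full$.\\
{\small QUESTION}: & Does $q\equiv_\Sigma p$ hold for some acyclic CQ $p$?
\end{tabular}}
\end{center}

Barcel\'o, Gottlob and Pieris~\cite{BGP16} showed that $\SA(\full)$ is undecidable. This is the leading result of their paper, as it separates semantic acyclicity from CQ containment, and it is the theorem that we reprove. They also obtained decidability for guarded, non-recursive and sticky sets of tgds. The journal version with Figueira~\cite{BFGP20} adds, among other things, undecidability for equality-generating dependencies. We do not revisit those results.

\runin{The source of the difficulty.}
Let $(u_i,v_i)$, for $1\le i\le n$, be the pairs of words of an instance of the Post correspondence problem (PCP). A Datalog program can search for a solution along a labeled path. It keeps two pointers in a predicate $S$, moves them forward by $u_i$ and $v_i$ respectively, and reports success when they meet. However, the unknown query $p$ need not be a path. It may also contain $S$-atoms of its own, which start the pointers at different places.

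\begin{example}\label{ex:forge}
The PCP instance with the single pair $(aa,a)$ has no solution. Now consider the acyclic query
\[
\exists x\exists y\exists z\,\big(S(x,y)\wedge a(x,y)\wedge a(y,z)\big).
\]
Reading $aa$ from $x$ and $a$ from $y$ brings both pointers to $z$, so the program wrongly reports success. The reason is that acyclicity permits two atoms on the same pair of variables.
\end{example}

\runin{The earlier proof.}
In the query of~\cite{BGP16}, the pointer predicate holds on all pairs of the variables used to spell words. Pointer atoms can therefore be parallel to letter atoms, as in Example~\ref{ex:forge}. The proof first treats the case where $p$ is a directed path. It then allows parallel edges, using a parity argument, and then opposite edges, for which the query and the rules are enlarged. Loops, branching and disconnected queries come last and are treated in outline.\footnote{Our comparisons are with the proof in the appendix of the arXiv version of~\cite{BGP16}. We have not compared the details with the presentation in~\cite{BFGP20}.}

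\runin{Contributions.}
We choose the query $q$ so that these cases need not be distinguished. In $q$, the predicate $S$ holds on \emph{a single loop}, and no two atoms have the same set of variables. A query $p$ equivalent to $q$ under our rules must map homomorphically to $q$, so no atom of $p$ is parallel to a letter atom. If $p$ is acyclic, two pointers that start apart can then never meet, since they would close a cycle. Two pointers that start together and meet have followed the same path, and hence have read the same word.

The construction shrinks as well. It has three predicates instead of seven, no initialization rule and no start or end markers. Each rule has one head atom, whereas the finalization rule of~\cite{BGP16} has seventeen before it is enlarged.

Several ingredients are taken from~\cite{BGP16}: the use of PCP, the synchronization rule~\eqref{eq:sync}, padding by repeated letters, a query whose canonical database satisfies the rules, and the idea of rebuilding that query once a solution is detected. Our contribution is the choice of $q$, the closing rule~\eqref{eq:close} that it permits, and the replacement of the case analysis by Lemma~\ref{lem:key}.

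\runin{Organization.}
Section~\ref{sec:prelim} fixes the terminology and Section~\ref{sec:main} contains the proof. Section~\ref{sec:further} treats unions of CQs, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Instances and queries.}
An \emph{instance} is a set of relational atoms over constants and nulls, and a \emph{database} is a finite instance. We only need \emph{Boolean} CQs, which are existentially closed conjunctions of relational atoms over variables and constants; from now on we omit the quantifiers. A CQ $p$ holds in $I$, written $I\models p$, if there is a \emph{homomorphism} from $p$ to $I$, that is, a map that fixes constants and sends every atom of $p$ to an atom of $I$. The \emph{canonical database} $D_p$ consists of the atoms of $p$, with variables regarded as nulls. Since homomorphisms compose, $D_q\models p$ implies that $p$ holds wherever $q$ does.

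\runin{Acyclicity.}
A CQ is \emph{acyclic} if it has a \emph{join tree}. This is a tree labeled by its atoms, in which every atom appears and the nodes that mention any given variable form a subtree. The \emph{Gaifman graph} of a CQ is the simple undirected graph on its variables in which two distinct variables are adjacent if they share an atom. The next fact is folklore; a proof is in the appendix.

\begin{lemma}\label{lem:forest}
The Gaifman graph of an acyclic CQ over binary predicates is a forest.
\end{lemma}

\noindent\textbf{Full tgds.}
A \emph{full tgd} is a universally closed implication $\phi\to\psi$ between conjunctions of atoms, where every variable of the \emph{head} $\psi$ occurs in the \emph{body} $\phi$. We write $q\equiv_\Sigma p$ if $q$ and $p$ agree on every instance that satisfies $\Sigma$, and $q\equiv^{\mathrm{fin}}_\Sigma p$ if they agree on every database that satisfies $\Sigma$. The first relation implies the second.

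\runin{Words and PCP.}
The letters $a$ and $b$ also serve as binary predicates, and their atoms are called \emph{letter atoms}. For a nonempty word $w=c_1\cdots c_\ell$ over $\{a,b\}$, the expression $w(x,y)$ abbreviates
\[
c_1(x,x_1)\wedge c_2(x_1,x_2)\wedge\dots\wedge c_\ell(x_{\ell-1},y),
\]
with fresh intermediate variables at each use. For elements $d,e$ of an instance, we say that $w(d,e)$ \emph{holds} if some directed walk from $d$ to $e$ spells $w$. For the empty word this means $d=e$.

A PCP instance is a list $(u_1,v_1),\dots,(u_n,v_n)$ of pairs of nonempty words over $\{a,b\}$. For a sequence of indices $\alpha=i_1\cdots i_m$, let $u_\alpha=u_{i_1}\cdots u_{i_m}$ and $v_\alpha=v_{i_1}\cdots v_{i_m}$. A \emph{solution} is a nonempty $\alpha$ with $u_\alpha=v_\alpha$. It is undecidable whether a given PCP instance has a solution~\cite{Post46}. This is the only result from the literature that our proof uses.

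\section{Semantic Acyclicity with Full TGDs}\label{sec:main}

Our goal is the following:

\begin{theorem}\label{thm:main}
$\SA(\full)$ is undecidable, whether equivalence is taken over all instances or over finite databases. This holds even for a fixed Boolean CQ with seven atoms, a schema of three binary predicates, and constant-free tgds with one head atom each.
\end{theorem}

\subsection{The Reduction}

Fix a PCP instance. The substitution $a\mapsto aaa$, $b\mapsto bbb$ is injective on words, so applying it to all pairs does not change the solutions. We may thus assume that every $u_i$ and $v_i$ belongs to $\{aaa,bbb\}^+$.

The schema consists of the binary predicates $a$, $b$ and $S$. The query, shown in Figure~\ref{fig:q}, is
\[
q \;=\; S(o,o)\wedge aaa(o,o)\wedge bbb(o,o),
\]
where $o$ is a variable. For every $1\le i\le n$ and $c\in\{a,b\}$, the set $\Sigma$ contains a \emph{synchronization rule} and a \emph{closing rule}:
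\begin{align}
S(x,y),\,u_i(x,x'),\,v_i(y,y') &\to S(x',y'),\label{eq:sync}\\
S(x,y),\,u_i(x,z),\,v_i(y,z),\,cc(z,t) &\to c(t,z).\label{eq:close}
\end{align}
Rule~\eqref{eq:sync} advances the two pointers. When they meet at $z$, rule~\eqref{eq:close} closes the walks $aa$ and $bb$ that leave $z$ into triangles.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,inner sep=2pt}]
\node[v] (o) at (0,0) {$o$};
\node[v] (a1) at (-2,0.7) {};
\node[v] (a2) at (-2,-0.7) {};
\node[v] (b1) at (2,0.7) {};
\node[v] (b2) at (2,-0.7) {};
\path[->]
 (o) edge node[above] {$a$} (a1)
 (a1) edge node[left] {$a$} (a2)
 (a2) edge node[below] {$a$} (o)
 (o) edge node[above] {$b$} (b1)
 (b1) edge node[right] {$b$} (b2)
 (b2) edge node[below] {$b$} (o)
 (o) edge[loop above] node {$S$} (o);
\end{tikzpicture}
\caption{The fixed query $q$.}
\label{fig:q}
\end{figure}

Observe that $D_q\models\Sigma$. Indeed, in $D_q$ every word of $\{aaa,bbb\}^+$ is spelled by exactly one walk from $o$, and this walk ends at $o$. The only $S$-atom is $S(o,o)$. Hence a match of the body of~\eqref{eq:sync} has $x'=y'=o$, and a match of the body of~\eqref{eq:close} has $z=o$, with $t$ the last vertex of the $c$-triangle. In both cases the head is in $D_q$.

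\subsection{From Solutions to Acyclic Queries}

\begin{proposition}\label{prop:yes}
If the PCP instance has a solution, then $q\equiv_\Sigma p$ for some acyclic CQ $p$.
\end{proposition}

\begin{proof}
Let $\alpha=i_1\cdots i_m$ be a solution, let $w=u_\alpha=v_\alpha$, and put
\[
p\;=\;S(x,x)\wedge w(x,z)\wedge aa(z,s)\wedge bb(z,t).
\]
To get a join tree, take $S(x,x)$ as the root and attach every other atom to the atom that enters its first variable. Sending $x$ and $z$ to $o$ shows that $D_q\models p$, so $q$ implies $p$.

Conversely, let $g$ be a homomorphism from $p$ to an instance $I\models\Sigma$. On the image of the walk $w(x,z)$, let $d_k$ and $e_k$ be the elements reached after the prefixes $u_{i_1}\cdots u_{i_k}$ and $v_{i_1}\cdots v_{i_k}$, for $0\le k\le m$. Thus $d_0=e_0=g(x)$ and $d_m=e_m=g(z)$. As $S(d_0,e_0)\in I$, rule~\eqref{eq:sync} gives $S(d_k,e_k)\in I$ for every $k$, and in particular $S(g(z),g(z))\in I$. Rule~\eqref{eq:close}, applied to $S(d_{m-1},e_{m-1})$ with $i=i_m$, gives $a(g(s),g(z))\in I$ and $b(g(t),g(z))\in I$. Hence $q$ holds in $I$, with $o$ sent to $g(z)$.
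\end{proof}

\subsection{From Acyclic Queries to Solutions}

\begin{proposition}\label{prop:no}
If $q\equiv^{\mathrm{fin}}_\Sigma p$ for some acyclic CQ $p$, then the PCP instance has a solution.
\end{proposition}

All that we need to know about the shape of $p$ is in the next lemma, which does not involve $\Sigma$.

\begin{lemma}\label{lem:key}
Let $p$ be an acyclic CQ with $D_q\models p$, and let $u,v\in\{a,b\}^+$. For all elements $x,y,z$ of $D_p$:
\begin{enumerate}
\item[(a)] $u(x,x)$ does not hold in $D_p$;
\item[(b)] if $S(x,y)$, $u(x,z)$ and $v(y,z)$ hold in $D_p$, then $u=v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be a homomorphism from $p$ to $D_q$. Its existence shows that $p$ has no constants and uses only the predicates $a,b,S$. By Lemma~\ref{lem:forest}, the Gaifman graph $G$ of $p$ is a forest. Moreover:
\begin{quote}
$(*)$ If $c(s,t)$ is a letter atom of $p$, then $s\ne t$, and no other atom of $p$ has the set of variables $\{s,t\}$.
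\end{quote}
Indeed, Figure~\ref{fig:q} shows that $h(s)\ne h(t)$ and that $c(h(s),h(t))$ is the only atom of $D_q$ on $\{h(s),h(t)\}$. This determines the predicate and the direction of any atom of $p$ on $\{s,t\}$.

By $(*)$, a directed walk of letter atoms moves along edges of $G$ and never reverses its previous step. Since $G$ is a forest, such a walk is a simple path. This proves (a).

In (b), the two walks connect $x$ to $y$ by edges that carry letter atoms. If $x\neq y$, then $S(x,y)$ gives an edge of $G$ that, by $(*)$, is not one of these, and so $G$ has a cycle. Therefore $x=y$. The two walks are now simple paths with the same endpoints in a forest, so they coincide. By $(*)$, they spell the same word.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
The database $D_q$ satisfies $\Sigma$ and $q$. Hence it satisfies $p$, and Lemma~\ref{lem:key} applies.

Let $J$ be the closure of $D_p$ under the rules~\eqref{eq:sync} alone. It is finite, it satisfies $p$, and it has the same letter atoms as $D_p$. By Lemma~\ref{lem:key}(a) with $u=aaa$, it does not satisfy $q$. Since $q\equiv^{\mathrm{fin}}_\Sigma p$, it must violate $\Sigma$, and so it violates a rule~\eqref{eq:close}. In particular, $S(x,y)$, $u_i(x,z)$ and $v_i(y,z)$ hold in $J$ for some $x,y,z$ and $i$.

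Trace the derivation of $S(x,y)$ by the rules~\eqref{eq:sync} back to an atom $S(x_0,y_0)$ of $D_p$. This yields a possibly empty sequence $\alpha$ such that $u_\alpha(x_0,x)$ and $v_\alpha(y_0,y)$ hold. Thus
\[
S(x_0,y_0),\qquad u_{\alpha i}(x_0,z),\qquad v_{\alpha i}(y_0,z)
\]
hold in $D_p$. By Lemma~\ref{lem:key}(b), the nonempty sequence $\alpha i$ is a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\Sigma$ is computable from the PCP instance, and $q$ and $\Sigma$ have the stated form. By Propositions~\ref{prop:yes} and~\ref{prop:no}, under either notion of equivalence, $q$ is equivalent to an acyclic CQ exactly when the PCP instance has a solution.
\end{proof}

\section{Further Advancements}\label{sec:further}

A variant of the problem, also considered in~\cite{BGP16}, allows the reformulation to be a union of acyclic CQs. For our $q$ and $\Sigma$ this makes no difference. Suppose that $q$ is equivalent under $\Sigma$ to such a union. As $D_q$ satisfies $\Sigma$ and $q$, it satisfies some disjunct $p$, and so $q$ implies $p$. In turn, $p$ implies the union, and hence implies $q$ under $\Sigma$. Thus $q$ is equivalent to $p$ alone, and Theorem~\ref{thm:main} holds for this variant too.

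\section{Conclusions}\label{sec:concl}

We have derived the undecidability of semantic acyclicity under full tgds from Post's theorem and the uniqueness of paths in forests. The simplification comes from confining the auxiliary predicate to one loop of the query, which prevents an acyclic reformulation from forging a solution. In our reduction the query is fixed and the tgds vary; the proof says nothing about the case where the tgds are fixed and the query varies.

\begin{thebibliography}{9}
\small

\bibitem{BFGP20}
P.~Barcel\'o, D.~Figueira, G.~Gottlob, and A.~Pieris.
Semantic optimization of conjunctive queries.
\emph{J. ACM}, 67(6), 2020. doi:10.1145/3424908.

\bibitem{BGP16}
P.~Barcel\'o, G.~Gottlob, and A.~Pieris.
Semantic acyclicity under constraints.
In \emph{PODS}, 2016. Version with appendix: arXiv:1602.01366.

\bibitem{Post46}
E.~L. Post.
A variant of a recursively unsolvable problem.
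\emph{Bull. Amer. Math. Soc.}, 52:264--268, 1946.

\bibitem{Yan81}
M.~Yannakakis.
Algorithms for acyclic database schemes.
In \emph{VLDB}, pages 82--94, 1981.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:forest}}

Root a join tree, and let $r_x$ be the topmost node that mentions the variable $x$. Suppose that the Gaifman graph has a cycle, and choose $x$ on it with $r_x$ as deep as possible. Let $y$ be either neighbor of $x$ on the cycle. Some node $t$ mentions both $x$ and $y$. Both $r_x$ and $r_y$ lie on the path from the root to $t$, and $r_y$ is no deeper than $r_x$. So $r_x$ lies on the path from $r_y$ to $t$, and therefore mentions $y$. The atom at $r_x$ thus contains $x$ and both of its neighbors. These are three distinct variables, which is impossible for a binary atom. \qed

\end{document}
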